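# On the Optimality of the Simple Bayesian Classifier among All Learners

Claude

*Autonomous unpublished manuscript*

**Abstract.** On small data sets, the simple Bayesian classifier often beats learners that can model attribute dependences. This article shows that, in a broad class of domains with many weakly informative attributes, no learner at all can beat it until the sample reaches a critical size. The dependences may be deterministic, of high order and overlapping. They may raise the classifier's error substantially and make its probability estimates useless. Its zero-one loss is nevertheless asymptotically the lowest attainable, and its score determines the true posterior probability of the class. When the $a$ attributes fall into independent groups of bounded size, the critical sample size is exactly $(\log a)/D$, where $D$ is the largest total correlation of a set of attributes divided by one less than the size of the set. Above this size, a polynomial-time learner is strictly more accurate for almost every choice of class effects. For pairs of attributes, $D$ is the dependence measure studied empirically by Domingos and Pazzani (1997).

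**Keywords:** Simple Bayesian classifier, naive Bayes, zero-one loss, optimal learning, attribute dependences, crossover sample size

## 1. Introduction

Suppose a learner receives $n$ training examples, half from class $+$ and half from class $-$, each described by $a$ attributes with $v$ values. It must then label a test example $z$. Let $N_j^{\pm}$ count the training examples of class $\pm$ that agree with $z$ on attribute $j$. The simple Bayesian classifier with Laplace constant $f$ predicts the sign of

$$\Lambda=\sum_{j=1}^a\log\frac{N_j^++f}{N_j^-+f}.\tag{1}$$

Domingos and Pazzani (1997) showed that this rule can minimize zero-one loss even when the attributes are dependent given the class. Their benchmark was the Bayes rate. Their most striking experiments, however, concern domains where the classifier is far from the Bayes rate and still wins. It was more accurate than C4.5 up to a crossover sample size, which grew with the number of attributes. They asked for conditions under which it outperforms more powerful learners, and noted that no rigorous answer was available.

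Such a victory could simply reflect a weakness of the competitor. This article shows that it can have a more basic cause. We compare the Bayesian classifier with all learners, including those that have unlimited computation and are told everything about the dependences except where they lie. Below a critical sample size, none is more accurate (Theorem 1). For attributes in independent groups, we locate the critical size exactly (Theorem 2).

Section 2 reviews earlier work, and Section 3 gives an example. Section 4 defines the domains and the measure of dependence. Section 5 proves optimality below the crossover, and Section 6 shows that it fails above. Section 7 discusses limitations.

## 2. Earlier work on the classifier's optimality

One line of research asks when dependences leave the classifier's decisions unchanged. Besides Domingos and Pazzani (1997), this includes Friedman's (1997) analysis of bias under zero-one loss and Zhang's (2004) conditions for dependences to cancel. Another line compares the classifier with a particular rival, such as logistic regression (Ng & Jordan, 2001; Zheng et al., 2023) or Fisher's discriminant (Bickel & Levina, 2004). Fan, Feng, and Tong (2012) show how much it can lose to a rule that uses the correlations.

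The closest result is that of Hall and Pham (2010) on the centroid classifier, a near relative of Equation 1. For dense effects and summable covariances, they show that it succeeds when the effects are a large multiple of $(na)^{-1/4}$. They also show that no learner succeeds at a small multiple, in a model with independent Gaussian attributes and random effects. We borrow their scaling and their use of random effects. Their optimality holds up to a constant factor in the effect size, which leaves room for an error rate anywhere between 0 and 1/2. Theorem 1 removes that factor, and its lower bound holds under dependence. Fan, Jin, and Yao (2013) find the boundary of successful classification for rare effects and sparse Gaussian dependence, at sample sizes where the dependence can be estimated.

Thresholds of the form "mutual information equals $\log a$" are known for recovering hidden matchings (Dai, Cullina, & Kiyavash, 2019). The multi-view version (Wang & Hu, 2026) involves the multivariate information of Chan et al. (2015). The search procedure in Section 6 is of this kind. Failure to recover a structure does not, however, show that it is useless for prediction, since a learner might combine many uncertain guesses about it. Ruling this out is the main task here.

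Our tools are the orthogonal decomposition of Hoeffding (1948) and Efron and Stein (1981), and an interpolation in the spirit of local asymptotic normality (Le Cam & Yang, 1988).

## 3. An example of optimality under strong dependence

Consider Boolean attributes with values $\pm1$. One third are irrelevant. One third are relevant and independent given the class. The last third are relevant, but come in groups of 46 identical copies. Each relevant attribute has mean $\pm\sqrt6\,(na)^{-1/4}$ in one class and the opposite mean in the other. The learner is not told which attribute is which, or which class each value favors.

The copies do real damage. By Lemma 2 below, the Bayesian classifier's error tends to 15.9%. With the copies deleted, it would tend to 0.7%.

Yet if $n\le0.99\log_2a$, no learner has a limiting error below 15.9%. If $n\ge1.01\log_2a$ (and $n\le a^{1/4}$), a simple learner finds the copies and attains 0.7%. Thus the Bayesian classifier is the best learner until the copies can be located, and is then abruptly overtaken.

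## 4. Domains and optimal learners

Logarithms are natural, and $v\ge2$ is fixed. We generate dependences by letting attributes share hidden sources of randomness.

DEFINITION 1 *A* template *of width $k\ge2$ consists of the following.*

- *Independent finite random variables $\xi_g$, called* sources. *Each has an* effect *$h_g(\xi_g)$, with mean zero and $|h_g|\le k$.*
- *A set $J$ of attributes. Each $X_j$, $j\in J$, is an arbitrary function of at most $k$ sources and is uniformly distributed on $\{1,\dots,v\}$. The set $J_g$ of attributes that read source $g$ has between 1 and $k$ elements.*
- *A set $\mathcal I$ of at least $a/k$ irrelevant attributes, which are uniform and independent of everything else.*

*There are $a$ attributes in all. Their joint distribution is called the* base law.

Uniform marginals are what equal-frequency discretization produces. The width may grow with $a$, so the irrelevant attributes may be a vanishing fraction of the total.

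DEFINITION 2 *Let $\varepsilon=(na)^{-1/4}$. A* random domain *is obtained from a template by drawing independent fair signs $s_g$. Given the class $y=\pm1$, the sources are independent, with densities $1+ys_g\varepsilon h_g$ relative to the base law. The attributes are then permuted, and the values of each attribute renamed, uniformly at random.*

This scale for $\varepsilon$ is the one at which learning is neither trivial nor hopeless. The test example's class $Y$ is uniform.

DEFINITION 3 *A* learner *is any rule that predicts $Y$ from the template, the training set and the test attributes. Its* loss *is its probability of error, averaged over the domain and the data. We write $L^*$ for the least loss of any learner, $L_{\rm BC}$ for that of the Bayesian classifier, and $\eta$ for the posterior probability that $Y=+1$ given the data.*

Two attributes are *neighbors* if they read a common source. We write $\partial S$ for the neighbors of a set $S$ that lie outside $S$. Connectedness and distance refer to this graph, whose degree is less than $k^2$. All entropies are taken under the base law. The *total correlation* of $S$ is $\mathrm{TC}(S)=|S|\log v-H(X_S)$.

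DEFINITION 4 *Fix an integer $K\ge2$. For a connected set $S$, put*

$$\tau(S)=\begin{cases}\mathrm{TC}(S)&\text{if }2\le|S|<K,\\ K\log v-H(X_S\mid\text{sources read by some attribute outside }S)&\text{if }|S|=K.\end{cases}$$

*The* dependence density *$D_K$ is the maximum of $\tau(S)/(|S|-1)$ over these sets, or 0 if there are none.*

If the attributes form independent groups of fewer than $K$ members, only the first case occurs. For groups of two, $D_K$ is the largest mutual information of a pair. Up to a vanishing term and the choice of units, this is the maximum of the class-conditional measure $D$ that Domingos and Pazzani tabulate.

Two more quantities describe the signal and the noise. Under the base law, let

$$\mu_{gj}=E\big[E(h_g\mid X_j)^2\big],\qquad \chi^2_{jj'}=v^2\sum_{x,x'}P(X_j=x,X_{j'}=x')^2-1,$$

$$\mu=\frac1a\sum_{g,j}\mu_{gj},\qquad\sigma^2=\frac1a\sum_{j,j'}\chi^2_{jj'}.$$

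Since $\chi^2_{jj}=v-1$, we have $\sigma^2\ge v-1$, with equality iff the attributes are pairwise independent. The normal distribution function is denoted $\Phi$.

## 5. Optimality below the crossover

THEOREM 1 *For every $v$, $K$ and $\delta\in(0,1)$ there is a $\rho>0$ with the following property. Let $a\to\infty$ along any sequence of templates of width $k\le a^\rho$. Let $n\le a^{1/4}$ be even, let $f\ge1/n$ with $n+f\to\infty$, and suppose that*

$$nD_K\le(1-\delta)\log a.\tag{2}$$

*Then*

$$L_{\rm BC}=L^*+o(1)=\Phi(-\mu/\sigma)+o(1).$$

*Moreover, there are numbers $\alpha\ge0$, depending only on the template, $n$ and $f$, such that*

$$E\left|\eta-\frac1{1+e^{-\alpha\Lambda}}\right|\to0.\tag{3}$$

When $n\to\infty$, the usual choices $f=1$ and $f=1/n$ are both covered.

The theorem cannot be proved by comparison with independent attributes, because the optimal loss itself depends on the dependences through $\sigma$. We show instead that every learner responds to a local change in the data as if it were a sum of single-attribute terms. Only one such sum is correlated with the class, and to first order it is $\Lambda$.

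### 5.1. Preliminaries

We write $A\lesssim B$ if $A\le Ck^CB$, where $C$ depends only on $v,K,\delta$. A quantity is *small* if its absolute value is $\lesssim a^{-b}$ for some $b>0$ depending only on $v,K,\delta$. Finitely many such bounds occur, and $\rho$ is chosen so that they all tend to zero.

Let $y_1,\dots,y_n$ be the training labels. The *column* $c_j=(x_j^1,\dots,x_j^n,z_j)$ lists the values of attribute $j$ in the training and test examples. Similarly, $\omega_g=(\xi_g^1,\dots,\xi_g^n,\zeta_g)$ lists the values of source $g$.

A function of the columns is *invariant* if it is unchanged by permuting the columns or by renaming the values within any column. Both $\Lambda$ and $\eta$ are invariant (set $\eta=1/2$ on impossible data). We consider only invariant functions of the data, so we may omit the permutation and renaming in Definition 2.

Let $P_B$ be the law under which all $n+1$ examples follow the base law. For $\theta\in[-1,1]$, let $P_\theta$ make the $\omega_g$ independent, with densities

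$$\frac12\sum_{s=\pm1}\big(1+s\theta\varepsilon h_g(\zeta_g)\big)\prod_{e=1}^n\big(1+s\varepsilon y_eh_g(\xi^e_g)\big)=A_g\,(1+\theta b_g)$$

relative to $P_B$. Here $A_g$ is the density at $\theta=0$, and

$$b_g=\varepsilon h_g(\zeta_g)\tanh\Big(\sum_e\operatorname{artanh}\big(\varepsilon y_eh_g(\xi_g^e)\big)\Big).$$

The irrelevant columns remain uniform. Then $P_{\pm1}$ is the law of the data given $Y=\pm1$. All estimates below are uniform in $\theta$.

We use two elementary facts throughout. First, $(n+1)\varepsilon\le2a^{-1/16}$, which gives the following.

**(L)** On any set of $\lesssim1$ sources, $dP_\theta/dP_B-1$ is uniformly small. In particular, the density is at most 2.

Second, put $W_g=\sum_ey_eh_g(\xi_g^e)$ and $\beta_g=n^{-1/2}W_gh_g(\zeta_g)$. The hyperbolic tangent above differs from $\varepsilon W_g$ by $\lesssim\varepsilon^3(n+|W_g|^3)$, and $E_BW_g^{12}\lesssim n^6$. Since $\sqrt a\,\varepsilon^2=n^{-1/2}$, we obtain the following.

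**(M)** In $L^4(P_B)$, the norm of $\beta_g$ is $\lesssim1$ and the norm of $\sqrt a\,b_g-\beta_g$ is small.

For functions of one column, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to the uniform distribution. Define

$$\kappa(x,z)=v\mathbf 1[x=z]-1,\qquad t(c)=\frac1{\sqrt n}\sum_ey_e\kappa(x^e,z),\qquad T=\frac1{\sqrt a}\sum_jt(c_j).$$

Then $\|t\|^2=v-1$, and $t$ has a bounded fourth moment. Write $\pi(\varphi)=\langle t,\varphi\rangle/(v-1)$ for the coefficient of $t$ in $\varphi$.

### 5.2. The Bayesian classifier's score

This subsection does not use Condition 2.

LEMMA 1 *If $\varphi$ is an invariant function of one column with mean zero, then*

$$E_B[\beta_g\varphi(c_j)]=\mu_{gj}\,\pi(\varphi),\qquad E_B[t(c_{j'})\varphi(c_j)]=\chi^2_{jj'}\,\pi(\varphi),$$

*and $|E_B[\varphi(c_j)\varphi(c_{j'})]|\le\chi^2_{jj'}\|\varphi\|^2$.*

**Proof:** Given $c_j$, the conditional mean of either $\beta_g$ or $t(c_{j'})$ has the form $n^{-1/2}\sum_ey_ew(x_j^e,z_j)$, where $w$ has mean zero. Since $\varphi$ is invariant, we may average $w$ over renamings of the values. The invariant mean-zero functions of two values are the multiples of $\kappa$, so this replaces $w$ by $\kappa\,E[w\kappa]/(v-1)$. Direct calculation gives $E[w\kappa]=\mu_{gj}$ in the first case and $\chi^2_{jj'}$ in the second.

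For the inequality, expand $\varphi$ orthogonally in its $n+1$ entries. By invariance, every nonzero term involves at least two entries. On mean-zero functions of $X_{j'}$, conditional expectation given $X_j$ has Hilbert–Schmidt norm $\chi_{jj'}$, and hence operator norm at most $\min(1,\chi_{jj'})$. It acts on each term as a tensor power of order at least two. ■

Put $m=n/(2v)$ and $\tilde T=v(m+f)\Lambda/\sqrt{na}$.

LEMMA 2 *The quantities $E_\theta T-\theta\mu$ and $\operatorname{Var}_\theta T-\sigma^2$ are small. Under $P_\theta$, $(T-\theta\mu)/\sigma$ is asymptotically standard normal, and $(\tilde T-T)/(\sigma+\mu)\to0$ in probability. Consequently $L_{\rm BC}=\Phi(-\mu/\sigma)+o(1)$.*

**Proof:** Let $\varphi$ be invariant, with $\|\varphi\|=O(1)$, and suppose it changes sign when the two halves of the training set are exchanged. The law $P_0$ is symmetric under this exchange, so $E_0\varphi(c_j)=0$. Hence

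$$E_\theta\varphi(c_j)=E_B\Big[\varphi(c_j)\prod_gA_g\cdot\Big(\prod_g(1+\theta b_g)-1\Big)\Big],$$

where the products run over the sources of $j$. By (M), the last factor is $\theta\sum_g b_g$ plus a term of $L^2$ norm $\lesssim1/a$. By (L), (M) and Lemma 1,

$$E_\theta\Big[a^{-1/2}\sum_j\varphi(c_j)\Big]=\theta\mu\,\pi(\varphi)+\text{small}.\tag{4}$$

Only $\lesssim a$ pairs of columns are dependent, so (L) also gives

$$\operatorname{Var}_\theta\Big[a^{-1/2}\sum_j\varphi(c_j)\Big]=\frac1a\sum_{j,j'}E_B[\varphi(c_j)\varphi(c_{j'})]+\text{small}.\tag{5}$$

Taking $\varphi=t$ gives the mean and variance of $T$.

For normality we use Theorem 2.7 of Chen and Shao (2004). Consider a sum of $N$ centered variables with total variance 1, third absolute moments at most $m_3$, and a dependency graph of degree less than $d$. Its distribution function is uniformly within $O(d^{10}Nm_3)$ of $\Phi$. Here this bound is $\lesssim a^{-1/2}$.

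Finally, $\tilde T-T=a^{-1/2}\sum_j\varphi(c_j)$, where

$$\varphi=\frac{v(m+f)}{\sqrt n}(e^+-e^-),\qquad e^\pm=\log(1+x^\pm)-x^\pm,\qquad x^\pm=\frac{N^\pm-m}{m+f}.$$

For a uniform column, $N^\pm$ is binomial with mean $m$. When $x^\pm\ge-1/2$ we have $|e^\pm|\le(x^\pm)^2$, which contributes $O(\sqrt n/(m+f))$ to $\|\varphi\|$. The opposite event has probability at most $e^{-(m+f)/8}$ by Chernoff's bound. On it $|e^\pm|\le\log(1+n^2)$, because $f\ge1/n$. Since $n+f\to\infty$, it follows that $\|\varphi\|\to0$. By Equations 4 and 5 and Lemma 1, $\tilde T-T$ has mean $o(\mu+1)$ and variance $o(\sigma^2)$. ■

### 5.3. Every learner is locally additive

Fix $\theta$ and an invariant function $U$ with $|U|\le1$. In this subsection, $E$ and $\|\cdot\|_p$ refer to $P_\theta$, and all bounds are uniform in $U$.

Let $R_j$ be the operator that averages a function over a uniform value of column $j$, and let $\Delta_j=1-R_j$. These operators commute. Write $R_O$ and $\Delta_S$ for their products over sets of attributes. Fix an irrelevant attribute, numbered 0, and define

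$$\bar U=R_{\mathcal I}U,\qquad V=\Delta_0R_{\mathcal I\setminus\{0\}}U,\qquad u(c)=E[V\mid c_0=c].$$

Thus $u(c)=E[U\mid c_0=c]-EU$ is the average effect of one column on $U$. It is invariant and has mean zero.

LEMMA 3 *Let $S,O\subseteq J$ be disjoint, with $|S|\le K$. Fix the columns in $J\setminus S$ arbitrarily, and integrate over uniform $c_S$ and $c_0$. Then*

$$\int(\Delta_SR_O\bar U)^2\lesssim a^{-|S|},\qquad\int(\Delta_SR_OV)^2\lesssim a^{-|S|-1}.$$

*In particular, $\|u\|\lesssim a^{-1/2}$.*

**Proof:** By Jensen's inequality we may take $O=\emptyset$. With the columns in $J\setminus S$ fixed, $U$ is a symmetric function of $|\mathcal I|+|S|$ independent uniform columns. In its orthogonal decomposition, $\Delta_S\bar U$ is the component indexed by $S$, and $\Delta_SV$ is the component indexed by $S\cup\{0\}$. The $\binom{|\mathcal I|+|S|}{i}$ components of order $i$ have equal norms, and their squared norms sum to at most 1. Since $|\mathcal I|\ge a/k$, the bounds follow. ■

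Each additional column thus reduces the squared size of an interaction by a factor of about $a$. Dependence concentrates the columns on a smaller set, which can increase it by a factor of about $e^{nD_K}$ per column. Condition 2 makes the first factor prevail.

LEMMA 4 *For each $j\in J$ there is an event $\mathcal T_j$, determined by the sources of attributes within distance $K$ of $j$, whose complement has small probability and which has the following property. Let $(F,i)$ be $(\bar U,1)$ or $(V,2)$, and let $O\subseteq J\setminus\{j\}$. Then*

$$\Delta_jR_OF=\Delta_jR_{O\cup\partial j}F+Z,$$

*where $E(\Delta_jR_{O\cup\partial j}F)^2\lesssim a^{-i}$ and $E[\mathbf 1_{\mathcal T_j}Z^2]\lesssim a^{-i-\delta/2}$.*

**Proof:** *The event.* Let $S\ni j$ be connected, with $2\le|S|\le K$. There are $\lesssim1$ such sets. For a single example from the base law, let $r$ be $v^{|S|}$ times the probability of the observed value of $X_S$. If $|S|=K$, use the conditional probability given the sources read outside $S$. Then $r\le v^K$ and $E_B\log r=\tau(S)$.

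Let $L_S$ be the product of these ratios over the $n+1$ examples. Define $\mathcal T_j$ to be the event that, for all such $S$,

$$L_S\le a^{(1-\delta/2)(|S|-1)}.\tag{6}$$

On $[0,v^K]$ we have $x\log^2x\le C(x\log x-x+1)$. Integrating this against the reference measure of which $r$ is the density gives $E_B\log^2r\le C\tau(S)$. For $0<\lambda\le1$ it follows that

$$E_Br^\lambda\le1+\lambda\tau(S)+C'\lambda^2\tau(S)\le\exp\big(\lambda(1+C'\lambda)\tau(S)\big).$$

Choose $\lambda$ so that $(1+C'\lambda)(1-\delta)\le1-3\delta/4$. By Condition 2, $(n+1)\tau(S)\le(1-\delta)(|S|-1)\log a+O(1)$. Markov's inequality for $L_S^\lambda$ then shows that Inequality 6 fails with $P_B$-probability $O(a^{-\lambda\delta/4})$. A union bound and (L) show that $P_\theta(\mathcal T_j^c)$ is small.

*The expansion.* Start with the term $\Delta_SR_{O'}F$, where $S=\{j\}$ and $O'=O$. As long as $|S|<K$ and some $l\in\partial S$ lies outside $O'$, split the term using $1=R_l+\Delta_l$. This adds $l$ to $O'$ in one branch and to $S$ in the other.

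Each branch has at most $Kk^2$ steps, of which fewer than $K$ enlarge $S$. So there are $\lesssim1$ final terms. One of them is $\Delta_jR_{O\cup\partial j}F$. The others, whose sum is $Z$, have $S$ connected and $2\le|S|\le K$.

Suppose a final term has $|S|<K$. Then $\partial S\subseteq O'$, so $c_S$ is independent of the other columns on which the term depends. By (L), its density relative to the uniform distribution is at most $2L_S$, where $L_{\{j\}}=1$.

Suppose instead that $|S|=K$. Conditioning on the sources read outside $S$ fixes the columns in $J\setminus S$, and the conditional density of $c_S$ is again at most $2L_S$.

Lemma 3 therefore bounds the second moment of the term with $S=\{j\}$ by $\lesssim a^{-i}$. For every other term, it bounds the second moment on $\mathcal T_j$ by

$$\lesssim a^{(1-\delta/2)(|S|-1)}\,a^{-|S|-i+1}\le a^{-i-\delta/2}.\qquad■$$

LEMMA 5 *For each source $g$, let $\psi_g$ be a function of the sources read by $J_g$. Suppose that $E\psi_g^4\lesssim1$, and that $\psi_g$ has conditional mean zero given all sources other than $g$. Then the following quantity is small:*

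$$a^{-1/2}\sum_g\Big|E[\psi_gU]-\sum_{j\in J_g}E[\psi_gu(c_j)]\Big|.$$

**Proof:** Put $F_j=\Delta_jR_{\partial j}\bar U$, so that $\|F_j\|_2\lesssim a^{-1/2}$. We first replace $U$ by $\sum_{j\in J_g}F_j$, and then replace $F_j$ by $u(c_j)$.

*Step 1.* List $J_g$ as $j_1,j_2,\dots$, and write $1-R_{J_g}=\sum_i\Delta_{j_i}R_{\{j_1,\dots,j_{i-1}\}}$. The members of $J_g$ are neighbors of one another, so Lemma 4 gives

$$\bar U=R_{J_g}\bar U+\sum_{j\in J_g}F_j+Z_g.$$

On the intersection of the events $\mathcal T_j$, $j\in J_g$, the second moment of $Z_g$ is $\lesssim a^{-1-\delta/2}$.

Replace $\omega_g$ by an independent copy $\omega_g'$, and use primes for the resulting variables. Every primed variable is uncorrelated with $\psi_g$, and $R_{J_g}\bar U$ is unchanged. Also $E[\psi_gU]=E[\psi_g\bar U]$. Hence

$$E[\psi_gU]-\sum_{j\in J_g}E[\psi_gF_j]=E[\psi_g\Gamma_g],$$

where

$$\Gamma_g=Z_g-Z_g'=\bar U-\bar U'-\sum_{j\in J_g}(F_j-F_j').$$

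Let $\mathcal T$ be the event that all $\mathcal T_j$, $j\in J_g$, hold both before and after the replacement. The first expression for $\Gamma_g$ gives $|E[\psi_g\mathbf 1_{\mathcal T}\Gamma_g]|\lesssim a^{-1/2-\delta/4}$.

To handle $\mathcal T^c$, let $G_g$ be the set of sources of attributes within distance $K$ of $J_g$. Put $w_g=\|E[\bar U\mid\omega_{G_g}]-E\bar U\|_2$. Both $\psi_g$ and $\mathcal T$ are determined by $(\omega_{G_g},\omega_g')$. By the second expression for $\Gamma_g$, its conditional mean given these variables has norm $\lesssim w_g+a^{-1/2}$. Hölder's inequality now gives

$$|E[\psi_g\mathbf 1_{\mathcal T^c}\Gamma_g]|\lesssim P_\theta(\mathcal T^c)^{1/4}\,(w_g+a^{-1/2}).$$

Decompose $\bar U$ orthogonally over the independent sources. Each source lies in $\lesssim1$ of the sets $G_g$, so each nonconstant component contributes to $\lesssim1$ of the $w_g^2$. Thus $\sum_gw_g^2\lesssim1$. There are at most $ka$ sources, so $\sum_gw_g\lesssim\sqrt a$. It follows that $a^{-1/2}\sum_g|E[\psi_g\Gamma_g]|$ is small.

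*Step 2.* By Lemma 4, the second moment of $\Delta_lR_OV$ on $\mathcal T_l$ is $\lesssim a^{-2}$. The event $\mathcal T_l$ does not involve $c_0$. So by Lemma 3 with $S=\emptyset$, the second moment on its complement is $\lesssim P_\theta(\mathcal T_l^c)/a$. Telescoping gives

$$\sqrt a\,\|V-R_OV\|_2\ \text{ is small whenever }O\subseteq J\text{ and }|O|\lesssim1.\tag{7}$$

Fix $j\in J_g$. Let $O_1$ and $O_2$ be the sets of attributes within distance 1 and 2 of $j$, including $j$ itself. Exchanging columns 0 and $j$ in the symmetric function $U$ shows that $F_j$ is $R_{O_1}V$ evaluated at $c_0=c_j$.

The column $c_j$ has density at most 2 and is independent of the columns outside $O_1$. So, by Statement 7, replacing $R_{O_1}V$ by $R_{O_2}V$ changes $F_j$ by a small multiple of $a^{-1/2}$ in $L^2$.

The columns outside $O_2$ are independent of $(\psi_g,c_j)$. Averaging over them replaces $R_{O_2}V$ by $u^*(c_j)$, where $u^*(c)=E[R_{O_2}V\mid c_0=c]$. By Statement 7 again, $\sqrt a\,\|u^*-u\|$ is small.

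Therefore $\sqrt a\,|E[\psi_gF_j]-E[\psi_gu(c_j)]|$ is small. Summing over the at most $ka$ pairs $(g,j)$ completes the proof. ■

### 5.4. The score is sufficient

Put $\gamma=\mu/\sigma^2$, so that $\gamma\lesssim1$. The next lemma says that an invariant function responds to the test example's class only through its covariance with $T$.

LEMMA 6 *Uniformly over invariant $U$ with $|U|\le1$, the quantity*

$$\frac d{d\theta}E_\theta U-\gamma\operatorname{Cov}_\theta(U,T)$$

*is small.*

**Proof:** The derivative equals $a^{-1/2}\sum_gE_\theta[\psi_gU]$, where $\psi_g=\sqrt a\,b_g/(1+\theta b_g)$. These functions satisfy the hypotheses of Lemma 5. Recall that $\|u\|\lesssim a^{-1/2}$. By (L) and (M), $E_\theta[\psi_gu(c_j)]$ differs from $E_B[\beta_gu(c_j)]$ by a small multiple of $a^{-1/2}$. Lemma 1 then gives

$$\frac d{d\theta}E_\theta U=\mu\sqrt a\,\pi(u)+\text{small}.$$

Next, order the sources and let $\psi_g$ be the Doob martingale differences of $\sum_{j\in J}t(c_j)$. These also satisfy the hypotheses of Lemma 5, and $\psi_g$ is uncorrelated with $u(c_j)$ for $j\notin J_g$. For an irrelevant attribute $j$, symmetry gives $\operatorname{Cov}_\theta(U,t(c_j))=\langle u,t\rangle$ exactly. Hence

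$$\operatorname{Cov}_\theta(U,T)=a^{-1/2}\sum_{j,j'}\operatorname{Cov}_\theta\big(u(c_j),t(c_{j'})\big)+\text{small}=\sigma^2\sqrt a\,\pi(u)+\text{small},$$

by (L) and Lemma 1. Comparing the two displays proves the lemma. ■

**Proof of Theorem 1:** Take $\alpha=2\gamma v(m+f)/\sqrt{na}$, so that $\alpha\Lambda=2\gamma\tilde T$. By passing to subsequences, we may assume that $\mu/\sigma$ has a limit in $[0,\infty]$.

If the limit is infinite, Lemma 2 gives $\tilde T/\mu\to Y$ in probability, and $\gamma\mu\to\infty$. Both losses then tend to zero, and both terms in Equation 3 tend to $\mathbf 1[Y=+1]$ in mean.

Suppose the limit is finite, so that $\gamma\sigma$ and $\gamma\mu$ are bounded. Fix $M>0$, and let $\vartheta=\mathbf 1[|T|\le M\sigma]$. For invariant $U$ with $|U|\le1$, the function

$$U_\theta=U\vartheta\exp\big(-\theta\gamma T+\theta^2\gamma\mu/2\big)$$

is invariant and bounded uniformly in $a$ and $\theta$. By Lemmas 6 and 2,

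$$\begin{aligned}\frac d{d\theta}E_\theta U_\theta&=\gamma\operatorname{Cov}_\theta(U_\theta,T)-\gamma E_\theta[U_\theta(T-\theta\mu)]+o(1)\\&=\gamma(\theta\mu-E_\theta T)\,E_\theta U_\theta+o(1)=o(1).\end{aligned}$$

Integrating from $-1$ to $1$ gives

$$E_{1}[U\vartheta e^{-\gamma T}]-E_{-1}[U\vartheta e^{\gamma T}]=o(1),$$

uniformly in $U$. Apply this to $U/\cosh\gamma T$ in place of $U$. The result is $E[U\vartheta\,(Y-\tanh\gamma T)]=o(1)$, where the expectation now includes the random class $Y$.

The conditional mean of $Y$ given the data is $2\eta-1$. Choosing $U=\operatorname{sign}(2\eta-1-\tanh\gamma T)$ therefore gives

$$E\big[\vartheta\,|2\eta-1-\tanh\gamma T|\big]\to0.$$

Let $M\to\infty$, and use Lemma 2 to remove $\vartheta$ and to replace $T$ by $\tilde T$. This proves Equation 3.

The optimal learner predicts the sign of $2\eta-1$. Wherever the Bayesian classifier disagrees with it, $|2\eta-1|\le|2\eta-1-\tanh\gamma\tilde T|$. Hence $L_{\rm BC}-L^*\to0$. The value of $L_{\rm BC}$ is given by Lemma 2. ■

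### 5.5. Consequences

Let $I_{\max}$ be the largest mutual information between an attribute and the sources that it shares with other attributes.

COROLLARY 1 *Theorem 1 remains true with Condition 2 replaced by $nI_{\max}\le(1-\delta)\log a$. In particular, it holds for $n\le(1-\delta)\log_va$ whatever the strength of the dependences.*

**Proof:** The chain rule and data processing give $\mathrm{TC}(S)\le(|S|-1)I_{\max}$. The attributes are independent given all shared sources, so $\tau(S)\le KI_{\max}$ when $|S|=K$. Hence $D_K\le KI_{\max}/(K-1)$. Apply Theorem 1 with $\delta/2$ and a large $K$. The last claim follows from $I_{\max}\le\log v$. ■

The range of sample sizes can be polynomial in $a$. For instance, let half the attributes form blocks of $k$ Boolean variables that are independent given a hidden fair coin, each having correlation $k^{-1/4}$ with it. Dependence nearly doubles the contribution of these attributes to $\sigma^2$. Since $I_{\max}\le k^{-1/2}$, the Bayesian classifier is nevertheless optimal up to $n=(1-\delta)\sqrt k\log a$, and $k$ may be a small power of $a$.

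COROLLARY 2 *Under the hypotheses of Theorem 1, fix any cost matrix and any class prior for the test example. Then comparing $\Lambda$ with a suitable threshold is asymptotically optimal among all learners.*

**Proof:** The expected cost of any rule is the expectation of a bounded expression that is affine in $\eta$. By Equation 3, replacing $\eta$ with $1/(1+e^{-\alpha\Lambda})$ changes it by $o(1)$, uniformly over rules. After this replacement the optimum is a threshold rule, possibly with an infinite threshold. ■

The classifier's own probability estimate is $1/(1+e^{-\Lambda})$. For bounded $f$, Lemma 2 shows that $|\Lambda|\to\infty$ in probability, so this estimate approaches 0 or 1. When $\mu/\sigma$ is bounded, the true posterior stays away from both in probability. The classifier is then an optimal learner under zero-one loss and a suboptimal one under squared error.

## 6. When can another learner do better?

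We now show that Condition 2 is sharp when the attributes form independent groups.

Fix finitely many *types* of group. A type is a joint distribution of finitely many attributes with uniform marginals, together with an effect. Each group has a single source, namely its vector of values. Suppose the number of groups of each type, divided by $a$, has a positive limit. Suppose the remaining attributes are irrelevant, and that their fraction tends to $q_0>0$. Let

$$D=\max_S\frac{\mathrm{TC}(S)}{|S|-1},$$

where $S$ ranges over sets of at least two attributes in one group, and assume $D>0$. When $K$ exceeds the group sizes, $D_K=D$. So the Bayesian classifier is optimal for $n\le(1-\delta)(\log a)/D$, whatever the effects.

THEOREM 2 *For Lebesgue-almost every choice of the types' effects, there is a constant $d>0$ with the following property. For every $\delta>0$, some polynomial-time learner has loss at most $L_{\rm BC}-d+o(1)$ whenever $(1+\delta)(\log a)/D\le n\le a^{1/4}$ and $f\ge1/n$.*

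**Proof:** *Finding dependent attributes.* Choose a set attaining $D$. Let $\ell$ be its size and $Q$ its law. Let $F$ be the set of attributes that belong to some $\ell$-tuple, within one group, whose base law is $Q$ up to renaming of values.

The learner examines all $\ell$-tuples of distinct attributes. It flags a tuple if, after some renaming, its empirical distribution on the training set is within $\nu$ of $Q$ in total variation. Let $\hat F$ be the union of the flagged tuples. We claim that $E|F\triangle\hat F|=o(a)$ if the constant $\nu$ is small enough. By (L), we may estimate the probability of flagging a tuple under $P_B$.

Tuples within a group have only finitely many possible laws. For small $\nu$, the law of large numbers shows that each of these $O(a)$ tuples is treated correctly with probability $1-o(1)$.

Now consider a tuple that meets $b\ge2$ groups, counting each irrelevant attribute as a group. Its law is a product over $b$ blocks of coordinates. The relative entropy of any law $Q'$ with respect to such a product is at least $\sum_BH(Q'_B)-H(Q')$, where $Q'_B$ is the marginal on block $B$. At $Q'=Q$ this expression equals

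$$D(\ell-1)-\sum_B\mathrm{TC}(B)\ge D(\ell-1)-D(\ell-b)=D(b-1).$$

By continuity, it is at least $D(b-1)/(1+\delta/2)$ within distance $\nu$ of $Q$, for small $\nu$.

There are at most $(n+1)^{v^\ell}$ empirical distributions. Each has probability at most $e^{-n\cdot\text{relative entropy}}$ (Cover & Thomas, 2006, Section 11.1). There are $O(a^b)$ tuples meeting $b$ groups, so the expected number flagged is

$$O\Big(a^b(n+1)^{v^\ell}e^{-nD(b-1)/(1+\delta/2)}\Big)=o(a).$$

This proves the claim.

*Using them.* Put $T_F=a^{-1/2}\sum_{j\in F}t(c_j)$. The learner predicts the sign of $T+wT_{\hat F}$, for a constant $w$ chosen below.

Condition on the training data, which determine $\hat F$. The test example's groups remain independent. By (L) and (M), the conditional mean of $t(c_j)$ has second moment $O(1/a)$. Also, $t(c_j)$ has a bounded fourth moment. By the Cauchy–Schwarz inequality, the absolute conditional mean and the conditional variance of $T_{\hat F}-T_F$ both have expectation

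$$O\big((E|F\triangle\hat F|/a)^{1/2}\big)=o(1).$$

We may therefore replace $\hat F$ by $F$.

Let $\mu$ and $\sigma^2$ now denote their limits. Define $\mu_F$ and $\sigma_F^2$ in the same way, but with the index $j$ restricted to $F$. The calculation in Lemma 2 shows that, given $Y$, the statistic $T+wT_F$ is asymptotically normal. Its mean is $Y(\mu+w\mu_F)$ and its variance is $\sigma^2+2w\sigma_F^2+O(w^2)$.

The derivative at $w=0$ of its signal-to-noise ratio is $q/\sigma^3$, where

$$q=\mu_F\sigma^2-\mu\sigma_F^2.$$

If $q\ne0$, a small $w$ of the right sign gives a limiting loss strictly below $\Phi(-\mu/\sigma)$. By Lemma 2, the latter is the limit of $L_{\rm BC}$.

*The exceptional effects.* The quantity $q$ is a quadratic form in the effects, so it suffices to show that it is not identically zero. Let $\phi_1,\dots,\phi_{v-1}$ be an orthonormal basis of the mean-zero functions of one value. Give each type the effect $\sum_{j'}\sum_i\pm\phi_i(X_{j'})$, where $j'$ ranges over the group and the signs are independent and fair.

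For $j$ in group $g$, the mean of $\mu_{gj}$ over these signs is $\sum_{j'}\chi^2_{jj'}$. Thus $\mu_F$ has mean $\sigma_F^2$, and $\mu$ has mean $\sigma^2-q_0(v-1)$. So $q$ has mean $q_0(v-1)\sigma_F^2>0$. ■

In the example of Section 3, $D=\log2$, $\mu=4$ and $\sigma^2=16$, so the loss below the crossover is $\Phi(-1)$. Above it, taking $\ell=2$ and $w=-1$ deletes the copies and gives $\Phi(-\sqrt6)$. These are the two error rates quoted there.

Dependences of higher order are treated in the same way. For triples of Boolean attributes in which the third is the exclusive OR of the other two, every pairwise measure vanishes, but $D=\frac12\log2$. The crossover is then at $2\log_2a$.

## 7. Conclusions and future work

We have shown that, with many weak attributes and few examples, the Bayesian classifier extracts asymptotically all the information that the data contain about the class. This remains true under dependences strong enough to multiply its error many times over. For grouped attributes it holds exactly until the sample size reaches $(\log a)/D$.

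These results offer an account of two observations of Domingos and Pazzani (1997). The crossover grows with the number of attributes because more attributes give a dependence more places to hide. And the strength of the dependences need not predict which learner wins, because below the crossover it affects the best learner and the Bayesian classifier equally.

The results have limits. They are asymptotic, and they concern loss averaged over a random domain. They assume uniform marginals, a stratified training set, some irrelevant attributes, and a class that perturbs each source only slightly. In particular, they do not cover the random DNF concepts on which the crossover was first measured. For overlapping dependences, we have proved Condition 2 sufficient but not necessary. Finding the exact crossover in that case, and the best learner at each sample size beyond it, are natural next steps.
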